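# Small-signal Stability for Inverter Networks: A Corrected Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Jafarpour, Purba, Johnson, Dhople, and Bullo on small-signal stability of grid-following inverter networks. As printed, the theorem is false: a single inverter can satisfy every hypothesis and be unstable for all small values of the perturbation parameter. We prove a corrected theorem for the same full-order model, with arbitrary connected topology, nonidentical inverters, lossy lines, and resistive loads. When the time constants within each time scale shrink in fixed proportion, the corrected test is sufficient for stability and, outside marginal cases, necessary. The proof consists of one determinant limit and three short eliminations. We also identify two special cases in which the original stability test is valid.

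*Index Terms:* inverter networks, time-scale separation, small-signal stability.

## I. Introduction

*Problem description and motivation.* A network of $n$ grid-following inverters and $m$ lines is described in [1] by $13n+2m$ differential equations. The main result there, [1, Theorem 6], has two parts. The first gives a norm condition for an equilibrium to exist. The second asserts that, once the time scales are well separated, stability follows from an inequality on each phase-locked loop (PLL) and the Hurwitz property of a $2n\times 2n$ matrix $M$. The argument uses two nested quasi-steady-state manifolds, LaSalle's principle, a nonlinear singular perturbation theorem, and a load-flow theorem from [2].

No proof of that statement is possible, because both parts have counterexamples. The existence condition misplaces the open-circuit voltages. The stability test misses a feedback loop: turning a PLL angle turns the injected current, which moves the voltages measured by the PLLs.

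This feedback is a known cause of instability in weak grids. Huang, Xin, Dong, and Dörfler [3] analyze it for identical converters and lines with a common $R/L$ ratio, and gain and phase certificates for converter networks appear in [4]. The splitting of eigenvalues into three clusters is classical; see Desoer and Shensa [5] and, for two scales, [6, Ch. 2]. Our fixed-point form of the power flow is that of [2], which builds on [7]. We know of no earlier correction or alternative proof of the theorem in [1].

*Contributions.* First, we prove a corrected theorem for the model and scaling used in the proof in [1]. We linearize before separating time scales, so no invariant manifold or singular perturbation theorem is needed. Beyond linear algebra, we use only Lyapunov's indirect method and the continuity of polynomial roots. Second, the same argument gives a converse, from which we obtain explicit counterexamples. Third, we recover the original stability test for one inverter with a moderate filter susceptance, and for resistive networks with no filter susceptance and nonnegative active injections. The model, the grouping of its states, and the energy function for the fastest group are taken from [1].

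*Paper organization.* Sections II and III give the model and its equilibria. Section IV contains the theorem and its corollaries, and Section V the counterexamples to the stability claim. Two elementary lemmas are proved in the appendices.

*Notation.* We write $\mathrm j=\sqrt{-1}$ and $[x]=\operatorname{diag}(x)$. Products, quotients, and inequalities of vectors are entrywise. So are $\operatorname{Re}$, $\operatorname{Im}$, $|\cdot|$, and conjugation, for both vectors and matrices. The symbol $\|\cdot\|$ denotes the maximum norm and its induced norm. A matrix or polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts. We identify $\mathbb R^2$ with $\mathbb C$. The operators $\mathcal J,\mathcal H,\mathcal R(\theta),\mathcal D(u),\mathcal D'(u)$ of [1] then send $x$ to $\mathrm jx$, $\mathrm j\bar x$, $\exp(-\mathrm j\theta)x$, $u\bar x$, $\bar ux$, respectively.

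## II. Model of One Inverter

An inverter has real PLL states $y,\psi,\delta$ and five complex states: the averaged power $\sigma$, the power integrator $\phi$, the current integrator $\gamma$, the filter current $i_l$, and the terminal voltage $v$. Let $i$ be its output current, and set
$$e=\mathrm j\exp(\mathrm j\delta),\qquad s=\tfrac32v\bar i .$$
With all derivatives moved to the left, equations (10a)–(10h) of [1] read
$$\tau\dot y=-\operatorname{Im}(\bar ev)-y,\qquad T\dot\psi=-y,\qquad \tau'\dot\delta=\psi-y,\tag{1a}$$
$$\tau_s\dot\sigma=s-\sigma,\qquad \tau_s'\dot\phi=s^{\rm ref}-\sigma,\tag{1b}$$
$$\tau_c(\dot\gamma-\mathrm j\dot\delta\gamma)-T_s\,e\,\dot{\bar\phi}=e\bar\phi-i_l,\tag{1c}$$
$$L_f(\dot i_l-\mathrm j\dot\delta\, i_l)-T_c\dot\gamma=\gamma-v,\tag{1d}$$
$$C_f\dot v=i_l-i-\mathrm jbv.\tag{1e}$$
In the symbols of [1], $(\tau,\tau',T)=(\tau_{\rm PLL},\tau'_{\rm PLL},T_{\rm PLL})$, $L_f=\tau_{\rm LC}/\mathcal X$, $C_f=\tau'_{\rm LC}\mathcal X$, and $b=\tau''_{\rm LC}$. The filter susceptance $b$ is nonnegative, and all constants on the left-hand sides are positive.

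## III. Model of the Grid-tied Network

### A. Network dynamics

The network is a connected graph with one grid bus at voltage $\mathrm j$, load buses with resistances $R_L>0$, and $n$ inverter buses. Its incidence matrix has corresponding row blocks $B_0,B_L,B_I$. From now on, each quantity in (1) is an $n$-vector. The lines have per-unit impedances $R+\mathrm jX$ with $R>0$. Their currents obey
$$L\dot\xi=B_I^\top v+\mathrm jB_0^\top-\mathcal Z\xi,\qquad i=B_I\xi,\tag{2}$$
where $L>0$ and $\mathcal Z=[R+\mathrm jX]+B_L^\top[R_L]B_L$.

Positivity of $R$ and connectedness give
$$\operatorname{Re}(\xi^*\mathcal Z\xi)>0\ \text{ for }\xi\ne0,\qquad \ker B_I^\top=\{0\}.\tag{3}$$

### B. Equilibrium points

Define
$$Y=B_I\mathcal Z^{-1}B_I^\top,\qquad Y_C=Y+\mathrm j[b],\qquad w=-\mathrm jY^{-1}B_I\mathcal Z^{-1}B_0^\top .$$
For $x\neq0$ and $\xi=\mathcal Z^{-1}B_I^\top x$, both $x^*Yx$ and $x^*Y_Cx$ have real part $\operatorname{Re}(\xi^*\mathcal Z\xi)>0$. Thus $Y$ and $Y_C$ are invertible. They are the reduced admittances $\widehat Y_{\rm red}$ and $\widehat Y_{\rm C,red}$ of [1], and $w$ is the open-circuit voltage. Without loads, $w=\mathrm j\mathbf 1$. We have normalized $\mathcal Z$ and $w$ so that steady states obey the power-flow equations of [1]:
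$$s^{\rm ref}=\tfrac32v\bar i,\qquad i=Y(v-w).\tag{4}$$

**Lemma 1.** *Let $(v,i)$ solve (4), with $V:=|v|>0$. For each $\alpha\in\{0,1\}^n$, the following values define an equilibrium $x_\alpha$ of (1)–(2):*
$$e=(-1)^\alpha v/V,\quad y=\psi=0,\quad \sigma=s^{\rm ref},\quad \gamma=v,$$
$$i_l=i+\mathrm jbv,\quad \phi=e\bar i_l,\quad \xi=\mathcal Z^{-1}(B_I^\top v+\mathrm jB_0^\top).$$

*Proof.* We have $B_I\xi=Y(v-w)=i$, and all right-hand sides in (1)–(2) vanish. ∎

## IV. Stability Analysis

In our notation, [1, Theorem 6] makes two claims.

- **(C1)** If $\|[\bar w]Y^{-1}[\bar w]^{-1}[\bar s^{\rm ref}]\|\le\frac38$, then (4) has a unique solution with $\|v-w\|\le\frac12\|w\|$.
- **(C2)** If also $T>\tau$ and $M$ is Hurwitz, then $x_0$ is locally exponentially stable for all small $\epsilon$.

Here $\epsilon$ measures the separation of time scales, and $M$ is the real-linear map on $\mathbb C^n$ given at $x_0$ by
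$$Mx=-\big(v\,\overline{Y\eta}+\bar i\,\eta\big),\qquad \eta=Y_C^{-1}(e\bar x/\tau_s').\tag{5}$$

**Example 2 (Loads and existence).** Join the grid to a load $R_L=1$ by a line of impedance $1$, and join the load to one inverter by a line of impedance $\frac12$. Then $Y=1$ and $w=\mathrm j/2$. The hypothesis of (C1) holds for $s^{\rm ref}=-\frac13$. But (4) gives $V^2+\frac29=v\bar w$, hence $V^2+\frac29=V/2$, which has no real solution.

### A. Stability under time-scale separation

**Definition 3 (Scaling).** The constants $\tau_c,T_c,L_f,C_f,L$ are fixed positive vectors times $\epsilon^2$. The constants $\tau,\tau',T,\tau_s,T_s$ are fixed positive vectors times $\epsilon$. The data $\tau_s',b,\mathcal Z,s^{\rm ref}$ are fixed.

This is the regime of the proof in [1], whose boundary layers have constant coefficients $\epsilon^2/\tau_c$, $\epsilon/\tau$, and so on.

For a solution of (4) with $V>0$, put
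$$P=I-[v]^{-1}Y_C^{-1}[i+\mathrm jbv],\qquad Q=I+[v]^{-1}Y_C^{-1}[i-\mathrm jbv],$$
$$K=[V]\operatorname{Re}P,\qquad D=\tfrac32[V/\tau_s'].$$
The test involves one polynomial and one real $n\times n$ matrix:
$$\chi(z)=\det\big(z^2[\tau'T(1+z\tau)]+[1+zT]K\big),$$
$$N=-\big(\operatorname{Re}Q+\operatorname{Im}P\,(\operatorname{Re}P)^{-1}\operatorname{Im}Q\big)D .$$
Changing $\epsilon$ only rescales the roots of $\chi$, so we evaluate $\chi$ at $\epsilon=1$. Since $\chi(0)=\det K$, the matrix $N$ is defined whenever $\chi$ is Hurwitz.

**Theorem 4 (Small-signal stability).** *Consider (1)–(2), scaled as in Definition 3.*

*(i) Suppose that $w$ has no zero entry and*
$$\big\|[w]^{-1}Y^{-1}[\bar w]^{-1}[\bar s^{\rm ref}]\big\|\le\tfrac38.\tag{6}$$
*Then (4) has exactly one solution with $|v-w|\le\frac12|w|$, and it yields equilibria $x_\alpha$, $\alpha\in\{0,1\}^n$.*

*For this solution, or any other solution with $V>0$, the following hold.*

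*(ii) If $\chi$ and $N$ are Hurwitz, there is $\epsilon^*>0$ such that $x_0$ is locally exponentially stable for $0<\epsilon\le\epsilon^*$.*

*(iii) Suppose that $\chi$ has a root with positive real part, or that $K$ is invertible and $N$ has an eigenvalue with positive real part. Then $x_0$ is unstable for all small $\epsilon$. In the second case, it is unstable whenever the ten scaled constants are small enough, whatever their ratios.*

*Proof.* Part (i) is Lemma 12 followed by Lemma 1.

For (ii) and (iii), write (1)–(2) as $\mathcal E(x)\dot x=F(x)$. The matrix $\mathcal E$ is invertible: listing $\phi,\delta,\gamma$ first makes it triangular with positive diagonal. The eigenvalues at $x_0$ are therefore the roots of $\det(\lambda E-A)$, where $E=\mathcal E(x_0)$ and $A=F'(x_0)$. No time constant occurs in $A$. Group the states as
$$(\gamma,i_l,v,\xi),\qquad (y,\psi,\delta,\sigma),\qquad \phi,$$
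with scales $\epsilon^2,\epsilon,1$. The only entries of $E$ linking different groups are the $O(\epsilon^2)$ coefficients of $\dot\delta$ and the $O(\epsilon)$ coefficient of $\dot\phi$ in (1c)–(1d). Each is negligible relative to the scale of its column, so Lemma 11 applies.

It remains to find the characteristic polynomial $p_k$ of each group, with the faster groups in steady state and the slower ones frozen. We take the constants at $\epsilon=1$ and write $\Delta$ for first-order variations.

*Step 1: the electrical group.* This system is complex-linear, so its eigenvalues as a real system are its complex eigenvalues and their conjugates. An eigenvector with eigenvalue $z$ satisfies, omitting $\Delta$,
$$\begin{aligned}
z\tau_c\gamma&=-i_l, & zL_fi_l&=\gamma-v-(T_c/\tau_c)i_l,\\
zC_fv&=i_l-B_I\xi-\mathrm jbv, & zL\xi&=B_I^\top v-\mathcal Z\xi .
\end{aligned}$$
Multiply by $\gamma^*,i_l^*,v^*,\xi^*$, add, and take real parts. The cross terms cancel:
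$$\operatorname{Re}z\,\big(\gamma^*[\tau_c]\gamma+i_l^*[L_f]i_l+v^*[C_f]v+\xi^*[L]\xi\big)=-i_l^*[T_c/\tau_c]i_l-\operatorname{Re}(\xi^*\mathcal Z\xi).$$
If $\operatorname{Re}z\ge0$, then $i_l=0$ and $\xi=0$. The line equation and (3) then give $v=0$, and the equation for $i_l$ gives $\gamma=0$. Hence $p_1$ is always Hurwitz.

The steady state of this group satisfies $i_l=e\bar\phi$, so $Y_C\Delta v=\Delta i_l=\mathrm ji_l\Delta\delta+e\overline{\Delta\phi}$. The relative variation of the voltage in the PLL frame is therefore
$$u:=\frac{\Delta(\bar ev)}V=\frac{\Delta v}v-\mathrm j\Delta\delta=-\mathrm jP\Delta\delta+[v]^{-1}Y_C^{-1}\big(e\overline{\Delta\phi}\big).\tag{7}$$

*Step 2: the PLL group.* Set $\Delta\phi=0$. By (7), the PLL input varies by $-V\operatorname{Im}u=K\Delta\delta$. The state $\sigma$ does not feed back into (1a). Eliminating $y$ and $\psi$ gives
$$p_2(z)=\chi(z)\,(\det[1+z\tau_s])^2 .$$

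*Step 3: the power integrators.* Let $K$ be invertible. Steady state of the second group means $\operatorname{Im}u=0$ and $\Delta\sigma=\Delta s$. By (7), this determines $\Delta\delta$, so $u=G\Delta\phi$ for a real-linear map $G:\mathbb C^n\to\mathbb R^n$. From $i=e\bar\phi-\mathrm jbv$ we get $s=\frac32(\bar ev\,\phi+\mathrm jb|v|^2)$. Hence
$$\Delta s=\tfrac32V(\Delta\phi+cu),\qquad c:=\phi+2\mathrm jbV,$$
and the slow system is $\Delta\dot\phi=-D(I+[c]G)\Delta\phi$, with $[c]$ regarded as a map $\mathbb R^n\to\mathbb C^n$.

To find $G[c]$, take $\Delta\phi=cx$ with $x$ real. Since $e\bar c=i-\mathrm jbv$, equation (7) becomes
$$x+u=Qx-\mathrm jP\Delta\delta .$$
Its imaginary part gives $\Delta\delta=(\operatorname{Re}P)^{-1}\operatorname{Im}Q\,x$. Its real part then gives $(I+G[c])D=-N$. The identity $\det(I+UW)=\det(I+WU)$ now shows that, up to a positive factor,
$$p_3(z)=\det(zI+D)^2\det\big(I+G[c]D(zI+D)^{-1}\big)=\det(zI+D)\det(zI-N).$$

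Under the hypothesis of (ii), all three polynomials are Hurwitz. Under that of (iii), $p_2$ or $p_3$ has a root with positive real part. Lemma 11 and Lyapunov's indirect method give both conclusions. ∎

**Remark 5.**

1. Without loads, part (i) is exactly (C1).
2. The proof in [1] departs from Steps 2 and 3 in two places. Its PLL boundary layer has the diagonal matrix $[V]$ in place of $K$; with that replacement, $\chi$ is Hurwitz exactly when $T>\tau$. Its reduced model is linearized with $\delta$ held fixed, which produces $M$.
3. Parts (ii) and (iii) leave open only cases where $\chi$ has a root, or $N$ has an eigenvalue, on the imaginary axis.
4. At a fixed grid frequency, one may prefer to let $X$ and $b$ tend to zero with $\epsilon$. Lemma 11 allows $A$ to vary. So, if the power-flow solution converges to one with $V>0$, the conclusions for small $\epsilon$ hold with $\chi$ and $N$ computed in the limit.

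### B. Corollaries

Throughout this subsection, the scaling is that of Definition 3, and "stable" means locally exponentially stable for all small $\epsilon$.

**Corollary 6 (One inverter).** *Let $n=1$, assume (6), and suppose that the solution in Theorem 4(i) is not $v=w/2$. Put $\rho=Y/Y_C$.*

*(i) $M$ is Hurwitz if and only if $\operatorname{Re}\rho>0$.*

*(ii) If $\operatorname{Re}(\rho w/v)>0$ and $T>\tau$, then $x_0$ is stable. The first inequality holds whenever $|\arg\rho|<\pi/3$.*

*(iii) If $\operatorname{Re}(\rho w/v)<0$, then $N>0$ and $x_0$ is unstable for all small $\epsilon$.*

*Proof.* Let $a=1-w/v=i/(Yv)$. Since $|v-w|\le|w|/2<|v|$, we have $|a|<1$. By (5), $\tau_s'Mx=-V\bar\rho x-\beta\bar x$ with $|\beta|=V|\rho a|$. This map has trace $-2V\operatorname{Re}\rho$ and determinant $V^2|\rho|^2(1-|a|^2)$, which proves (i).

Next, $P=\rho(1-a)=\rho w/v$ and $Q=\rho(1+a)$, so
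$$N=-D\,\frac{\operatorname{Re}(\bar PQ)}{\operatorname{Re}P}=-D\,\frac{|\rho|^2(1-|a|^2)}{\operatorname{Re}(\rho w/v)}.\tag{8}$$
By the Routh–Hurwitz criterion, the cubic $\chi$ is Hurwitz if and only if $K>0$ and $T>\tau$. Finally, $|v/w-1|\le\frac12$ gives $|\arg(w/v)|\le\pi/6$. Apply Theorem 4. ∎

At the excluded point $v=w/2$, the same computation gives $\det M=0$. Thus, under (6), claim (C2) is true for $n=1$ and $|\arg\rho|<\pi/3$.

For the next two results, put
$$g(z)=\frac{z^2\tau'T(1+z\tau)}{V(1+zT)} .$$
When $\operatorname{Re}z\ge0$, we have $\chi(z)=0$ exactly when $[g(z)]+\operatorname{Re}P$ is singular.

**Corollary 7 (Resistive networks).** *Suppose that $X=0$, $b=0$, $s^{\rm ref}$ is real and nonnegative, and (6) holds. Take the solution in Theorem 4(i). If $T>\tau$ and $M$ is Hurwitz, then $x_0$ is stable.*

*Proof.* Here $Y$ is real positive definite and $w$ is purely imaginary. The map $v\mapsto-\bar v$ preserves (4) and $|v-w|$, so by uniqueness $v$ is purely imaginary. Thus $Z_0=[v]^{-1}Y^{-1}[\bar v]^{-1}$ is real positive definite. With $p=\frac23s^{\rm ref}$ and $H=Z_0[p]$, we have $P=I-H$ and $Q=I+H$. By (5), $M$ acts on purely imaginary vectors as $-\frac23(I-H^\top)D$.

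In all three characteristic determinants we may replace $H$ by $\Sigma=[p]^{1/2}Z_0[p]^{1/2}\succeq0$. This follows by diagonal similarity if $p>0$, and by continuity otherwise. Hence $N$ has the spectrum of $-D^{1/2}(I+\Sigma)D^{1/2}$ and is Hurwitz. In the same way, the hypothesis on $M$ gives $I-\Sigma\succ0$, so $\chi(0)\neq0$.

For $z\ne0$ with $\operatorname{Re}z\ge0$, the vector
$$\frac z{g(z)}=\frac V{\tau'T}\Big(\frac1z+\frac{T-\tau}{1+z\tau}\Big)$$
has positive real part. Therefore $z^{-1}([g(z)]+I-\Sigma)$ has positive definite Hermitian part, and $\chi(z)\ne0$. Apply Theorem 4(ii). ∎

On a general network, $T>\tau$ suffices if the coupling is weak enough. The proof is a standard small-gain argument.

**Corollary 8 (Weak coupling).** *Let $(v,i)$ solve (4) with $V>0$, and let $T>\tau$. Define*
$$H_1=[v]^{-1}Y_C^{-1}[i],\qquad H_2=[v]^{-1}Y_C^{-1}[\mathrm jbv],$$
$$\kappa=\big\||H_1|+|H_2|\big\|,\qquad h=\sup_{\operatorname{Re}z\ge0}\Big\|\frac1{1+g(z)}\Big\|.$$
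*Then $1\le h<\infty$, and $x_0$ is stable if $h\kappa<1$.*

*Proof.* By Routh–Hurwitz, no entry of $1+g$ vanishes on $\operatorname{Re}z\ge0$. Since $g(0)=0$ and $g\to\infty$ at infinity, $1\le h<\infty$. A root of $\chi$ with $\operatorname{Re}z\geq0$ would give $(1+g)x=\operatorname{Re}(H_1+H_2)x$ for some $x\ne0$, and hence $1\le h\kappa$.

An eigenvalue $z$ of $N$ with $\operatorname{Re}z\ge0$ would give $x\ne0$ and $x'=(\operatorname{Re}P)^{-1}\operatorname{Im}Q\,x$ with
$$\begin{pmatrix}(I+zD^{-1})x\\x'\end{pmatrix}=\left[\begin{pmatrix}-\operatorname{Re}H_1&\operatorname{Im}H_1\\ \operatorname{Im}H_1&\operatorname{Re}H_1\end{pmatrix}+\begin{pmatrix}\operatorname{Re}H_2&\operatorname{Im}H_2\\ -\operatorname{Im}H_2&\operatorname{Re}H_2\end{pmatrix}\right]\begin{pmatrix}x\\x'\end{pmatrix}.$$
Each entry of $H_1$ or $H_2$ acts on a pair $(x_l,x_l')$ as its modulus times an orthogonal matrix. Choose $k$ maximizing $|x_k|^2+|x'_k|^2$. Since $|1+z/D_{kk}|\ge1$, the $k$th pair of rows gives $1\le\kappa$, a contradiction. Apply Theorem 4(ii). ∎

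## V. Numerical Examples

Both examples refute (C2) and can be checked by hand. Neither has loads, so $w=\mathrm j\mathbf 1$ and (6) coincides with the hypothesis of (C1).

**Example 9 (Instability for every tuning).** Connect one inverter to the grid, with
$$R+\mathrm jX=1+\mathrm j,\qquad b=0.9,\qquad s^{\rm ref}=0.18-0.12\,\mathrm j .$$
Then $|Y^{-1}s^{\rm ref}|^2=0.0936<(3/8)^2$. The solution in Theorem 4(i) is $v=-0.2+\mathrm j$, $i=-0.1+0.1\,\mathrm j$, and
$$\rho=\frac1{0.1+0.9\,\mathrm j},\qquad \frac{\rho w}v=\frac1{-0.08+0.92\,\mathrm j}.$$
By Corollary 6(i), $M$ is Hurwitz, so any choice with $T>\tau$ meets all hypotheses of (C2). However, (8) gives $N=12.5\,D>0$. By Theorem 4(iii), $x_0$ is unstable for all sufficiently small values of the scaled constants, in any proportion. This also refutes the single-inverter result [1, Corollary 8].

**Example 10 (Instability at arbitrarily light loading).** Take a path from the grid through two inverters, with unit line resistances, $X=0$, $b=0$, and $\tau_s'=\mathbf 1$. Fix $0<t\le\frac1{20}$ and let $s^{\rm ref}=\frac32(-t,\ t+t^2)$. The norm in (6) is $\frac32(3t+2t^2)<\frac38$, and
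$$Y^{-1}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad v=\mathrm j\begin{pmatrix}1\\1+t\end{pmatrix},\quad i=\mathrm j\begin{pmatrix}-t\\t\end{pmatrix},\quad K=\begin{pmatrix}1+t&-t\\t&1-t\end{pmatrix}.$$
On real and imaginary vectors, $M$ acts as $-([V]\pm\operatorname{diag}(-t,t)Y^{-1})$. Both matrices are strictly diagonally dominant with negative diagonal, so $M$ is Hurwitz.

Choose $\tau'=\epsilon(1+t,1-t)$, $\tau=\epsilon\mathbf 1$, and $T=\theta\tau$. For $\theta=1$,
$$\chi(z)=(1-t^2)(1+z)^2(z^2+\mu)(z^2+\bar\mu),\qquad \mu=1+\frac{\mathrm jt}{\sqrt{1-t^2}}.$$
Since $\mu$ is not real, $\chi$ has a root with positive real part. This root persists for $\theta$ slightly above $1$. All hypotheses of (C2) then hold, yet $x_0$ is unstable for all small $\epsilon$.

The inequalities used here are strict. The power-flow solution depends continuously on the data, being the unique fixed point in a compact set. The example therefore persists for small positive $X$ and $b$ and, by Remark 5(4), when they tend to zero with $\epsilon$.

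## VI. Conclusion

The main theorem of [1] fails as printed. Under the scaling of Definition 3, stability of $x_0$ is decided, outside marginal cases, by the PLL polynomial $\chi$ and the $n\times n$ matrix $N$. Both come from eliminating variables in the linearized equations. We give no estimate of $\epsilon^*$, which may depend on the proportions among the time constants.

## Appendix A. A Result from Linear Algebra

The following lemma is a version of the classical eigenvalue splitting [5], [6]. Let $A$ be a $3\times3$ block matrix, and let $A^{(k)}$ be its leading $k\times k$ block submatrix. If $A^{(k-1)}$ is invertible, let $S_k$ be its Schur complement in $A^{(k)}$, with $S_1=A^{(1)}$. Given invertible matrices $E_1,E_2,E_3$ of the block sizes, put $p_k(z)=\det(zE_k-S_k)$.

**Lemma 11.** *Let $(\epsilon_1,\epsilon_2,\epsilon_3)=(\epsilon^2,\epsilon,1)$. Suppose that, as $\epsilon\to0^+$,*
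$$A_\epsilon\to A,\qquad E_\epsilon\operatorname{diag}(\epsilon_1I,\epsilon_2I,\epsilon_3I)^{-1}\to\operatorname{diag}(E_1,E_2,E_3).$$
*Put $q_\epsilon(\lambda)=\det(\lambda E_\epsilon-A_\epsilon)$. For all small $\epsilon$:*

*(a) if $p_1,p_2,p_3$ are Hurwitz, so is $q_\epsilon$;*

*(b) if some $p_k$ is defined and has a root with positive real part, so does $q_\epsilon$. For $k=3$, the assumption on $E_\epsilon$ can be weakened to $E_\epsilon\to\operatorname{diag}(0,0,E_3)$.*

*Proof.* Set $\lambda=z/\epsilon_k$, and multiply each block column $l>k$ of $\lambda E_\epsilon-A_\epsilon$ by $\epsilon_k/\epsilon_l$. In the limit, such a column has $zE_l$ on the diagonal and zeros elsewhere. The first $k$ columns tend to those of $-A$, with $zE_k$ added in position $(k,k)$. The determinant thus tends, coefficientwise, to
$$\det(-A^{(k-1)})\;p_k(z)\prod_{l>k}\det(zE_l),$$
where the empty determinant is $1$. By Rouché's theorem, each nonzero root $z$ of $p_k$ yields roots $(z+o(1))/\epsilon_k$ of $q_\epsilon$, with the same total multiplicity. For $k=3$ no rescaling takes place, so the weaker assumption suffices. This proves (b).

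In case (a), the three families of roots have different orders of magnitude, so they are disjoint. Their sizes add up to the dimension of $A$, so they exhaust the roots of $q_\epsilon$. ∎

## Appendix B. Solvability of the Power-flow Equations

The case of strict inequality in (6) is treated in [2, Corollary 1]. Edelstein's compactness argument [8] covers equality as well.

**Lemma 12.** *If $w$ has no zero entry and (6) holds, then (4) has exactly one solution with $|v-w|\le\frac12|w|$.*

*Proof.* Put $r=v/w$ and $\Omega=\{r:\|r-\mathbf 1\|\le\frac12\}$. On $\Omega$, equation (4) reads
$$r=f(r):=\mathbf 1+W(1/\bar r),\qquad W=\tfrac23[w]^{-1}Y^{-1}[\bar w]^{-1}[\bar s^{\rm ref}].$$
Since $\|W\|\le\frac14$ and $\|1/r\|\le2$, the map $f$ sends $\Omega$ into itself. If $r,r'\in\Omega$ and $r_k\ne r_k'$, then $|r_kr_k'|>\frac14$, because $\frac12$ is the only point of the disc with modulus at most $\frac12$. Hence, for $r\ne r'$,
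$$\|f(r)-f(r')\|\le\tfrac14\Big\|\frac{r-r'}{rr'}\Big\|<\|r-r'\|.$$
So $f$ has at most one fixed point in $\Omega$. A minimizer $r$ of $\|f(r)-r\|$ over $\Omega$ is a fixed point, since otherwise $f(r)$ would give a smaller value. ∎
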